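# Sharp rank bounds for the range-separated tensor format of multi-particle potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range-separated (RS) tensor format writes the Coulomb potential of $N$ charges as a sum of short-range terms and one global low-rank tensor. We determine how large the ranks of this tensor must be. Let $L$ be the ratio of the box side to the cutoff, let $\varepsilon$ be the absolute tolerance, and put $p=\log(1/\varepsilon)$. For systems with bounded absolute charge per unit cube, Tucker rank $(1+o(1))Lp/\pi$ suffices as $L,p\to\infty$. For $L\ge p^2$ we prove that this rank is also necessary, with probability tending to one, whenever the system contains a Poisson gas of randomly signed unit charges of fixed positive density. The bound allows Tucker factors adapted to the system and any short-range correction computed from the particles within the cutoff.

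For $L\ge9$ and small $\varepsilon$, the optimal worst-case canonical rank has exact order $L^2p^2$, provided that the short-range part replicates one reference function and the long-range kernel is bounded by $1/\varepsilon$. If the potential may be modified arbitrarily near the particles, the worst-case canonical rank is still at least of order $L^2p^{4/3}$. At fixed small tolerance, a well-separated lattice with a fixed fraction of random vacancies needs canonical rank of order $N^{2/3}$. As consequences, we bound the gain of the Tucker stage in the Chebyshev–Tucker format for disordered systems, and we correct the accuracy dependence in the standard RS rank estimate.

## 1. Introduction

Low-rank tensor formats reduce operations on a three-dimensional potential to operations on univariate functions. The Newton kernel $1/\|x\|$ has accurate canonical (CP) approximations of small rank [9], and the same rank suffices for a perfect rectangular lattice of charges [13].

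For general systems, Benner, Khoromskaia and Khoromskij introduced the RS format [2]. It keeps the singular part of each kernel in a small neighborhood of its particle and compresses the sum of the remaining long-range parts into one tensor. Benner, Khoromskij, Khoromskaia and Sun [4] represent this tensor without a fine grid, by Chebyshev interpolation of degree $m$ followed by a Tucker decomposition of rank $r$. Their ChebTuck format aims at $r\ll m$.

The cost of these methods, and of applications such as docking [3], is governed by the ranks of the long-range part. The available theory consists of upper estimates. In a box $[-b,b]^3$, [2, Thm. 3.1] states

$$r\le C\,b\,\log^{3/2}|\log(\varepsilon/N)|, \tag{1.1}$$

and [4] deduces from it a doubly exponential decay of singular values. The canonical rank is described in [4] as growing logarithmically in $N$. It has remained unclear what ranks large systems require, and how much could be gained from a better splitting.

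Related work concerns a fixed Fourier basis. Prolate splittings [11, 15] reach accuracy $\varepsilon$ with about $Lp/\pi$ Fourier modes per direction; see also the error analysis in [5]. Jiang, Liang and Lu [12, Lem. 3.2] show that the prolate splitting minimizes the relative Fourier truncation error among radial splittings. Such results give no lower bound on a tensor rank, because tensor factors are chosen after the system is known. The perfect lattice shows how much this freedom can save. A lower bound on the canonical rank of a different Coulomb object, the four-index tensor of electron repulsion integrals, is given in [16]. We know of no earlier rank lower bounds for the RS format.

In this paper we take the cutoff as the unit of length and prove the following.

- **Tucker rank, with the sharp constant.** Rank $(1+o(1))Lp/\pi$ suffices for all systems of bounded charge density (Theorem 3.2). If $L\ge p^2$, it is necessary with high probability once a randomly signed Poisson gas of any fixed density is added to an arbitrary system. This holds for every local short-range correction, including nonlinear many-body ones (Theorem 3.5).
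- **Canonical rank, with the sharp order.** For $L\ge9$, small $\varepsilon$, and every replicated splitting whose long-range kernel is bounded by $1/\varepsilon$, some system of bounded charge density needs rank $cL^2p^2$. Thus the bound $r^2$ of the Tucker-to-canonical transform [14] has the right order. If arbitrary corrections near the particles are allowed, some system still needs $cL^2p^{4/3}$ (Theorem 4.5).
- **Canonical rank of typical systems.** For any well-separated sites carrying independent two-valued charges, rank $cN/L$ is needed at a fixed small tolerance, except with exponentially small probability (Theorem 4.3). At fixed density this is $cN^{2/3}$.

The upper bound follows the idea of the prolate splittings, and we prove it in the form needed here. The lower bounds are the main contribution.

Section 2 defines the representations. Sections 3 and 4 treat the Tucker and the canonical rank. Section 5 applies the results to the ChebTuck format, to lattices with vacancies and to (1.1). Section 6 lists what remains open.

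## 2. The range-separated tensor representation

Let $\Omega=[0,L]^3$ and $p=\log(1/\varepsilon)$. A *system* $X$ is a finite family of positions $x_\nu\in\Omega$ and charges $z_\nu\in\mathbb R$. It is *normalized* if the sum of $|z_\nu|$ over every unit cube is at most $1$. Its potential, and its potential for another kernel $k$, are

$$P_X(x)=\sum_\nu\frac{z_\nu}{\|x-x_\nu\|},\qquad P^k_X(x)=\sum_\nu z_\nu\,k(x-x_\nu).$$

The *exterior* of the system is $\Omega_X=\{x\in\Omega:\ \|x-x_\nu\|_\infty>1\text{ for all }\nu\}$.

All approximants $u$ are square-integrable Borel functions on $\Omega$. The mode rank $r_\ell(u)$ is the dimension of the span of the fibers of $u$ in direction $\ell$. The Tucker rank is $r(u)=\max_\ell r_\ell(u)$. The canonical rank $R(u)$ is the least number of terms in a representation $u=\sum_j a_j(x_1)b_j(x_2)c_j(x_3)$. Expanding in bases of two of the fiber spaces gives

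$$R(u)\le r(u)^2. \tag{2.1}$$

An RS approximation has the form $P_X\approx S+u$, with a short-range part $S$ and a low-rank function $u$.

**Definition 2.1 (short-range parts).**

1. $S$ is *replicated* if $S=P_X^s$ for a fixed function $s$ that vanishes for $\|x\|_\infty>1$. The long-range part is then $P_X^k$, where $k=1/\|x\|-s$.
2. $S$ is *local* if it is given by a jointly measurable rule $S(x;X)$ that depends on $X$ only through the particles in $x+[-1,1]^3$.
3. $S$ is *free* if it is any function, chosen with knowledge of the whole system, that vanishes on $\Omega_X$. Equivalently, the error $P_X-u$ is measured only on $\Omega_X$.

The construction in [2, 4] is replicated once its Gaussian tails are truncated. A replicated part is both local and free, so lower bounds for either larger class apply to it.

We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$ and denote the inverse transform by $\check f$. The letters $c,C$ denote positive constants whose values may change.

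## 3. Tucker rank bounds for the long-range part

### 3.1. A window function

Both bounds use the classical construction of cutoffs by repeated convolution [10, §1.3].

**Lemma 3.1.** Let $\alpha<\beta$ and $w,T>0$ with $wT\ge6$. There is a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[\alpha,\beta]$ and to $0$ outside $[\alpha-2w,\beta+2w]$, such that $|\chi'|\le1/w$ and

$$|\check\chi(t-\mathrm iy)|\le\frac{2}{wt^2}\exp\big((\beta+2w)y-wT/6\big)\qquad(|t|\ge T,\ y\in\{0,1\}).$$

If $\alpha=-\beta$, then $\chi$ is even.

*Proof.* Let $U_a$ be the uniform probability density on $[-a/2,a/2]$ and let $M=\lfloor wT/(2e)\rfloor\ge1$. Put $\chi=\mathbf 1_{[\alpha-w,\beta+w]}*U_w*U_{w/M}^{*M}$. The claims about $\chi$ and $\chi'$ are immediate. Moreover,

$$\check\chi(\zeta)=\frac{e^{\mathrm i(\beta+w)\zeta}-e^{\mathrm i(\alpha-w)\zeta}}{2\pi\mathrm i\zeta}\cdot\frac{\sin(w\zeta/2)}{w\zeta/2}\left(\frac{\sin(w\zeta/2M)}{w\zeta/2M}\right)^M.$$

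Since $|\sin z|\le e^{|\operatorname{Im}z|}$, the modulus at $\zeta=t-\mathrm iy$ is at most $2(\pi wt^2)^{-1}e^{(\beta+2w)y}e^{-M}$. Finally, $M\ge wT/6-1$ and $e<\pi$. ∎

### 3.2. Upper bound

Put $W_X(x)=\sum_\nu|z_\nu|(1+\|x-x_\nu\|)^{-4}$. For normalized systems, $W_X$ is bounded by an absolute constant.

**Theorem 3.2.** For every $\eta>0$ there are $L_0,p_0$ such that the following holds for $L\ge L_0$ and $p\ge p_0$. There are

- a continuous radial kernel $k$ with $|k|\le2p$ and $k(x)=1/\|x\|$ for $\|x\|\ge1$, and
- a space $V$ of univariate functions with $\dim V\le(1+\eta)Lp/\pi$,

such that every system $X$ has an approximant $u\in V\otimes V\otimes V$ with $|P_X^k-u|\le\varepsilon W_X$ on $\Omega$. The same holds if $V$ is replaced by the polynomials of degree at most $(1+\eta)Lp/2$.

*Proof.* Fix a small $\gamma\le1/10$ and put $\kappa=p/(1-2\gamma)$ and $\kappa_1=(1+\gamma)\kappa$. Constants may depend on $\gamma$.

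*The splitting.* Let $\varphi$ be a smooth radial probability density supported in $\|x\|\le\gamma$. Using the window of van der Maas [20], set

$$G(\xi)=\hat\varphi(\xi)\,\frac{\cos\big((1-\gamma)\sqrt{\xi\cdot\xi-\kappa^2}\big)}{\cosh((1-\gamma)\kappa)}.$$

This function is entire, $G(0)=1$, and $|G|\le1$ on $\mathbb R^3$. For complex $\xi$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi-\kappa^2}|\le\|\operatorname{Im}\xi\|+\kappa$. By the Paley–Wiener theorem [10, Thm. 7.3.1], $G=\hat g$ for a smooth radial $g$ supported in the unit ball, with $\int g=1$. Newton's shell theorem shows that $k=g*\|\cdot\|^{-1}$ equals $1/\|x\|$ for $\|x\|\ge1$. Its transform is $\hat k=4\pi G/\|\xi\|^2$.

Write $k=k_0+k_1$ with $\hat k_0=\theta(\|\xi\|/\kappa)\hat k$. Here $0\le\theta\le1$ is smooth, equals $1$ on $[0,1]$ and vanishes beyond $1+\gamma$. Every derivative of $t\mapsto\cos\sqrt t$ is bounded on $[0,\infty)$, and $\hat\varphi$ is a Schwartz function. Hence the derivatives of $\hat k_1$ of order at most four have $L^1$ norm at most $Ce^{-(1-\gamma)\kappa}=C\varepsilon e^{-\gamma\kappa}$. For large $p$ we obtain

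$$|k_1(x)|\le\tfrac12\varepsilon(1+\|x\|)^{-4},\qquad(2\pi)^{-3}\|\hat k_0\|_{L^1}\le\kappa_1. \tag{3.1}$$

In particular, $|k|\le2p$.

*The univariate spaces.* We approximate $e^{\mathrm i\omega t}$ on $[0,L]$, for all $|\omega|\le\kappa_1$, with error $\tau\le Ce^{-c\kappa L}$.

Take $\chi$ from Lemma 3.1 with $[\alpha,\beta]=[-\kappa_1,\kappa_1]$, $w=\gamma\kappa$ and $T=\gamma L$. With $h=\pi/((1+3\gamma)\kappa)$, Poisson summation gives

$$e^{\mathrm i\omega t}=h\sum_{j\in\mathbb Z}e^{\mathrm i\omega jh}\,\check\chi(t-jh).$$

Dropping the terms with $jh\notin[-T,L+T]$ causes an error of at most $Ce^{-\gamma^2\kappa L/6}$. The remaining translates of $\check\chi$ span a real space $V$ of dimension at most $(1+2\gamma)(1+3\gamma)\kappa L/\pi+1$.

For polynomials, choose $\sigma>0$ with $\sinh\sigma\le(1+\gamma)\sigma$. On the Bernstein ellipse of $[0,L]$ with parameter $e^\sigma$, the function $e^{\mathrm i\omega t}$ is bounded by $B=\exp(\frac12\kappa_1L\sinh\sigma)$. Its Chebyshev interpolant of degree $m$ has error at most $4Be^{-m\sigma}/(e^\sigma-1)$ [19, Thm. 8.2]. So $m=\lceil(1+2\gamma)\kappa_1L/2\rceil$ suffices.

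*The approximant.* In the formula

$$k_0(x-y)=(2\pi)^{-3}\int\hat k_0(\xi)e^{-\mathrm i\xi\cdot y}\prod_{\ell=1}^3e^{\mathrm i\xi_\ell x_\ell}\,d\xi,$$

replace the three exponentials by their approximations and take the real part. This gives an element of $V\otimes V\otimes V$. By (3.1), its error is at most $7\kappa_1\tau$, which is below $\frac12\varepsilon(1+2L)^{-4}$ for large $L$ and $p$. Add the bound for $k_1$, sum over the particles, and take $\gamma$ small in terms of $\eta$. ∎

Enlarging the box if necessary and using (2.1), we see that for every $L\ge1$ and large $p$ there is one replicated splitting for which all normalized systems have approximants with maximum error $\varepsilon$ and

$$r(u)\le CLp,\qquad R(u)\le CL^2p^2. \tag{3.2}$$

### 3.3. Lower bound

A short-range correction on a line does not depend on a particle at distance just above $1$ from that line. Such a particle produces frequency $\xi$ along the line with amplitude about $e^{-|\xi|}$. We undo this damping by a filter and show that the filtered potentials on many parallel lines are linearly independent in a stable sense.

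In this subsection $\gamma\in(0,1/20)$ is fixed, $\kappa$ is large and $L\ge\kappa^2$. Constants may depend on $\gamma$. All $o(\cdot)$ terms refer to $\kappa\to\infty$ and are uniform in $L$.

#### 3.3.1. The filter

Take $\chi$ from Lemma 3.1 with $[\alpha,\beta]=[3\gamma\kappa,(1-2\gamma)\kappa]$, $w=\gamma\kappa$ and $T=\gamma L$. It is supported in $[\gamma\kappa,\kappa]$. Define $F$ by $\hat F(\xi)=\chi(|\xi|)e^{|\xi|}$.

Let $t_1,\dots,t_n$ be the points of $(\pi/\kappa)\mathbb Z$ in $[T,L-T]$, so that $n=(1-2\gamma)L\kappa/\pi+O(1)$. For $f\in L^2(0,L)$, extended by zero, put

$$\Lambda f=\big((F*f)(t_i)\big)_{i=1}^n\in\mathbb R^n.$$

A unit charge at distance $d$ from a line, with longitudinal coordinate $a$, produces on the line the potential $g_d(t-a)$, where $g_d(t)=(t^2+d^2)^{-1/2}$. Let $q_d=F*g_d$ and $v(a,d)=(q_d(t_i-a))_{i=1}^n$.

**Lemma 3.3.** For large $\kappa$ the following hold.

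1. $\|\Lambda f\|^2\le(\kappa/\pi)e^{2\kappa}\|f\|^2_{L^2(0,L)}$.
2. For $d\ge1$, the entries of $\Lambda g_d(\cdot-a)-v(a,d)$ have modulus at most $L^{-3}e^{-\kappa}$. Also, $\|v(a,d)\|^2\le C\kappa e^{-2\gamma\kappa(d-1)}$.
3. For $1\le d\le1+2/\kappa$, the matrix $A_d=\int_0^Lv(a,d)v(a,d)^Tda$ satisfies $\|A_d\|\le C$. Also, $\operatorname{tr}(\Pi A_d)\ge cn$ for every orthogonal projection $\Pi$ of rank at least $6\gamma n$.

*Proof.* If $f\in L^2(\mathbb R)$ has spectrum in $[-\kappa,\kappa]$, the squares of its samples on any translate of $(\pi/\kappa)\mathbb Z$ sum to $(\kappa/\pi)\|f\|^2$. Since $|\hat F|\le e^\kappa$, part 1 follows.

We have $F(t)=2\operatorname{Re}\check\chi(t-\mathrm i)$. Lemma 3.1 therefore gives

$$\int_{|t|\ge T}|F|\le2e^{\kappa-\gamma^2\kappa L/6}\le L^{-3}e^{-\kappa}.$$

As $0\le g_d\le1$, this proves the first claim of part 2.

Next, $\hat g_d(\xi)=2K_0(d|\xi|)$. On $s\ge1$, the Bessel function $K_0(s)$ and the function $|K_0'(s)|$ are both comparable to $s^{-1/2}e^{-s}$. Hence $\psi_d=\hat q_d$ satisfies

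$$0\le\psi_d\le C\kappa^{-1/2}e^{-\gamma\kappa(d-1)}.$$

The sampling identity now gives the second claim of part 2.

Let $d\le1+2/\kappa$. Then $|\psi_d'|\le C\kappa^{-1/2}$. Also, $\psi_d\ge c\kappa^{-1/2}$ on $[-\kappa,\kappa]$ outside a set of measure $10\gamma\kappa$. Define $\tilde A_d$ like $A_d$, but with the integral taken over $\mathbb R$. For $y\in\mathbb R^n$ and $\hat y(\xi)=\sum_iy_ie^{-\mathrm i\xi t_i}$, we have

$$y^T\tilde A_dy=\frac1{2\pi}\int_{-\kappa}^\kappa\psi_d^2\,|\hat y|^2,\qquad\int_{-\kappa}^\kappa|\hat y|^2=2\kappa\|y\|^2.$$

Thus $\|A_d\|\le\|\tilde A_d\|\le C$. The sum of $|\hat y|^2$ over an orthonormal basis of the range of $\Pi$ is at most $n$ pointwise, and its integral is $2\kappa\operatorname{rank}\Pi$. Consequently,

$$\operatorname{tr}(\Pi\tilde A_d)\ge\frac c\kappa\,(2\kappa\operatorname{rank}\Pi-10\gamma\kappa n)\ge2c\gamma n.$$

Finally, $\tilde A_d-A_d$ is positive semidefinite. Its trace is at most $nT^{-2}\int t^2q_d^2=nT^{-2}\|\psi_d'\|^2/(2\pi)=o(n)$. ∎

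#### 3.3.2. Potentials on parallel lines

Let $J=\lfloor(1-6\gamma)n\rfloor$. Consider $J$ lines $[0,L]\times\{w_j\}$, where the points $w_j\in\mathbb R^2$ are at mutual distance at least $6$. Let $M$ be an integer such that $\lambda=M/L\in[\kappa^{-7/4},1]$.

To each line we attach $M$ *active* particles with random positions and fair signs $\pm1$, all mutually independent. For each line, we assume that the laws of the pairs $(a,d)$ of its particles sum to $\lambda\,da\otimes\pi_j$. Here $da$ is Lebesgue measure on $[0,L]$ and $\pi_j$ is a probability measure on $[1,1+2/\kappa]$.

**Proposition 3.4.** Fix any $f_1,\dots,f_J\in L^2(0,L)$. Let $H_j$ be $f_j$ plus the potential of all active particles on line $j$. With probability $1-o(1)$, uniformly in all these data, any functions $u_1,\dots,u_J$ satisfying

$$\frac1{JL}\sum_j\|H_j-u_j\|^2_{L^2(0,L)}\le\kappa^{-2}e^{-2\kappa} \tag{3.3}$$

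span a space of dimension at least $(1-11\gamma)L\kappa/\pi$.

*Proof.* Let $Z_j=\sum z\,v(a,d)$, where the sum is over the particles attached to line $j$. Put $Y_j=\Lambda f_j+Z_j$. These vectors are independent.

*Step 1: the other lines contribute little.* A particle attached to line $i\ne j$ has distance $d$ from line $j$ with $d-1\ge\frac12\|w_i-w_j\|$. There are $JM\le L^3$ active particles, and their signs are independent. Part 2 of Lemma 3.3 gives

$$\mathbb E\|\Lambda H_j-Y_j\|^2\le CM\kappa\sum_{i\ne j}e^{-\gamma\kappa\|w_i-w_j\|}+2ne^{-2\kappa}\le C\lambda ne^{-\gamma\kappa}.$$

Under (3.3), part 1 gives $\sum_j\|\Lambda(H_j-u_j)\|^2\le CJn\kappa^{-2}$. By Markov's inequality, with probability $1-o(1)$ all families satisfying (3.3) have

$$\sum_j\|Y_j-\Lambda u_j\|^2=o(J\lambda n). \tag{3.4}$$

*Step 2: most $Y_j$ are far from the span of the others.* Fix $j$ and condition on $Y_i$ for $i\ne j$. Let $\Pi_j$ be the projection onto the orthogonal complement of their span. Its rank is at least $6\gamma n$.

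Put $y=\Pi_j\Lambda f_j$. Let $\xi_1,\dots,\xi_M$ be the summands of $\Pi_jZ_j$, and let $B$ be the covariance matrix of their sum. Since $\mathbb EZ_jZ_j^T=\lambda\int A_d\,d\pi_j$, Lemma 3.3 gives

$$\operatorname{tr}B\ge c\lambda n,\qquad\|B\|\le C,\qquad\|\xi_k\|^2\le C\kappa.$$

Consider the expansion

$$\|\Pi_jY_j\|^2=\|y\|^2+2\sum_k\langle y,\xi_k\rangle+\sum_k\|\xi_k\|^2+2\sum_{k<l}\langle\xi_k,\xi_l\rangle.$$

Its mean is $\mu=\|y\|^2+\operatorname{tr}B$. The random signs make the three sums uncorrelated. Their variances are at most $4\|B\|\|y\|^2$, $C\kappa\operatorname{tr}B$ and $2\operatorname{tr}B^2$, so the total variance is at most $C\kappa\mu$. By Chebyshev's inequality,

$$\mathbb P\big(\|\Pi_jY_j\|^2\le\mu/2\big)\le\frac{C\kappa}{\lambda n}\le\frac CM=o(1).$$

By Markov's inequality, with probability $1-o(1)$ the set $I$ of indices with $\|\Pi_jY_j\|^2\ge c\lambda n/2$ has at least $(1-\gamma)J$ elements.

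*Step 3: the rank.* For $i\in I$ put $Y_i^*=\Pi_iY_i/\|\Pi_iY_i\|^2$. Then $\langle Y_i^*,Y_j\rangle=\delta_{ij}$ and $\|Y_i^*\|^2\le C/(\lambda n)$. Let $r$ be the dimension of the span of the $u_j$. The matrix

$$\big(\langle Y_i^*,\Lambda u_j\rangle\big)_{i,j\in I}=\mathrm{Id}-E,\qquad E_{ij}=\langle Y_i^*,Y_j-\Lambda u_j\rangle,$$

has rank at most $r$. On its kernel $E$ acts as the identity, so at least $|I|-r$ singular values of $E$ are at least $1$. The nuclear norm of a product is at most the product of the Frobenius norms. With (3.4), this gives

$$|I|-r\le\|E\|_*\le\Big(\frac{CJ}{\lambda n}\Big)^{1/2}\big(o(J\lambda n)\big)^{1/2}=o(J).$$

Hence $r\ge(1-2\gamma)J\ge(1-11\gamma)L\kappa/\pi$ for large $\kappa$. ∎

The use of distances from one column to the span of the others comes from random matrix theory [17, 18]. Here it removes the need for any bound on the $f_j$, which is why the short-range rule below can be arbitrary.

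#### 3.3.3. The case of multi-particle potentials

**Theorem 3.5.** Fix $\eta\in(0,1/2)$ and $\rho>0$, and let $L\ge p^2$.

(a) Let $X$ consist of an arbitrary fixed system together with a Poisson process of intensity $\rho$ in $\Omega$ carrying independent fair charges $\pm1$. Let $S$ be any local rule. With probability $1-o(1)$ as $p\to\infty$, every $u$ with

$$L^{-3}\int_\Omega|P_X-S(\cdot\,;X)-u|^2\le\varepsilon^2 \tag{3.5}$$

satisfies $r_\ell(u)\ge(1-\eta)Lp/\pi$ for $\ell=1,2,3$. The $o(1)$ is uniform in $L$, in the fixed system and in $S$.

(b) For large $p$ there is a system of charges $\pm1$, at mutual $\ell_\infty$-distance greater than $2$, such that every $u$ with $|P_X-u|\le\varepsilon$ on $\Omega_X$ satisfies $r(u)\ge(1-\eta)Lp/\pi$.

*Proof.* Take $\gamma=\eta/12$ and $\kappa=(1-\gamma)p$. Then $8\varepsilon^2\le\kappa^{-2}e^{-2\kappa}$ for large $p$, and $(1-11\gamma)\kappa\ge(1-\eta)p$.

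(a) By symmetry it suffices to treat $\ell=1$. Put $b=\lfloor L/6\rfloor-1$ and note that $J\le L^{3/2}\le b^2$. Independently of $X$, draw $J$ distinct points uniformly from $(3,3)+6\{0,\dots,b-1\}^2$. Shift them all by one uniform vector from $[0,6)^2$. This defines the $w_j$, each of which is uniform on a square of area at least $L^2/2$.

Next to line $j$, consider the region

$$\Theta_j=[0,L]\times\big(w_j+(1,1+\kappa^{-1})\times(0,\kappa^{-1/2})\big)\subset\Omega.$$

Its points have $\ell_\infty$-distance greater than $1$ from all $J$ lines. Their Euclidean distance from line $j$ is at most $1+2/\kappa$.

The number of Poisson points in $\Theta_j$ has mean $\rho L\kappa^{-3/2}\ge\rho L^{1/4}$. For large $\kappa$, this mean is at least $2M$, where $M=\lceil L\kappa^{-7/4}\rceil$. By the Poisson tail bound, every $\Theta_j$ contains at least $M$ points, except with probability at most $J\exp(-\rho L^{1/4}/8)=o(1)$.

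Declare $M$ randomly chosen points of each $\Theta_j$ active, and condition on the lines and on all other particles. The active particles are then independent and uniform in their regions, with independent fair signs. By locality, the restriction of $S$ to the lines does not depend on them. The restrictions $H_j$ of $P_X-S$ therefore have the form required in Proposition 3.4. If some $f_j$ is not in $L^2$, no square-integrable $u_j$ satisfy (3.3), and the conclusion of the proposition holds trivially for such $u_j$.

That conclusion thus holds with probability $1-o(1)$ over the system and the lines. Consequently, with probability $1-o(1)$ the system $X$ is such that it holds with probability at least $1/2$ over the lines.

Fix such an $X$ and any $u$ satisfying (3.5), and let $u_j$ be the restriction of $u$ to line $j$. The left side of (3.3) has mean at most $2\varepsilon^2$ over the lines. It is therefore at most $8\varepsilon^2$ with probability at least $3/4$. Some choice of lines has both properties, which proves (a).

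(b) Fix any of the above families of lines and let $M=\lfloor L/3\rfloor$. Give the $k$-th particle of each line a longitudinal coordinate uniform in $[(k-1)L/M,kL/M]$. Displace it from the line by $(-1)^k(1+1/\kappa)$ in the direction $x_2$, and give it a fair sign.

These particles are at mutual $\ell_\infty$-distance greater than $2$, and all the lines lie in $\Omega_X$. Proposition 3.4 with $f_j=0$ shows that most realizations have the required property. ∎

**Remark 3.6.** If the fixed system in (a) is normalized, then $\mathbb EW_X(x)^2\le C(\rho)$. Theorem 3.2 with tolerance $\varepsilon/p$ then gives (3.5) with probability $1-o(1)$. So, for $L\ge p^2$ and $p\to\infty$, the least Tucker rank attainable by local rules is $(1+o(1))Lp/\pi$ in probability, and a replicated rule attains it.

## 4. Canonical rank bounds

Unfolding a tensor into a matrix cannot give a canonical rank bound larger than the Tucker rank. We count sign patterns instead, as Alon, Frankl and Rödl did for matrices [1].

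### 4.1. Sign patterns of low-rank tensors

We use Warren's theorem [21]: if $M\ge D\ge1$, then $M$ real polynomials of degree at most $d$ in $D$ variables attain at most $(4edM/D)^D$ sign vectors in $\{\pm1\}^M$.

**Lemma 4.1.** For every $\vartheta>1$ there is $\sigma>0$ with the following property. Let $\Gamma_1,\dots,\Gamma_M$ be real affine functions on $\mathbb C^{m\times m\times m}$, viewed as a real space. On the tensors of complex canonical rank at most $\sigma M/m$, they attain at most $\vartheta^M$ sign vectors in $\{\pm1\}^M$.

*Proof.* Let $\sigma\le1/6$ and $R=\lfloor\sigma M/m\rfloor$. The case $R=0$ is trivial. Otherwise the $\Gamma_i$ are polynomials of degree at most three in the $D=6mR\le6\sigma M$ real parameters of the canonical vectors. Warren's bound is increasing in $D\le M$, so it is at most $(2e/\sigma)^{6\sigma M}$. The number $(2e/\sigma)^{6\sigma}$ tends to $1$ as $\sigma\to0$. ∎

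### 4.2. Well-separated particles

Call the sites $x_1,\dots,x_N\in[2,L-2]^3$ *well separated* if their mutual $\ell_\infty$-distances are at least $3$. A discrete form of Gauss's law recovers each charge from values of the potential in the exterior.

**Lemma 4.2.** There are absolute constants $h,C_0>0$ with the following property. For well-separated sites there are linear combinations $\Gamma_\nu$ of point values on $h\mathbb Z^3\cap\Omega_X$, each with absolute coefficient sum at most $C_0$, such that $|\Gamma_\nu P_X-z_\nu|\le1/8$ for all charges in $[-1,1]$.

*Proof.* Fix a smooth $\varphi$ that equals $1$ for $\|x\|_\infty\le5/4$ and $0$ for $\|x\|_\infty\ge7/4$. For $h\le1/8$, let $\Delta_h$ be the seven-point Laplacian and put

$$\Gamma_\nu f=-\frac{h^3}{4\pi}\sum_{x\in h\mathbb Z^3}f(x)\,\Delta_h\varphi(x-x_\nu).$$

Only points with $1<\|x-x_\nu\|_\infty<2$ contribute, and these lie in $\Omega_X$. The coefficient sums are bounded uniformly in $h$.

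For $f=1/\|x-x_\nu\|$, comparison with the integral gives

$$\Gamma_\nu f=-\frac1{4\pi}\int\frac{\Delta\varphi(x)}{\|x\|}\,dx+O(h)=1+O(h).$$

For $f=1/\|x-x_\mu\|$ with $\mu\ne\nu$, sum by parts to move $\Delta_h$ onto $f$. Since $f$ is harmonic near the support of $\varphi(\cdot-x_\nu)$, we have $|\Delta_hf|\le Ch^2\|x_\mu-x_\nu\|^{-5}$ there. By separation, these bounds sum over $\mu$ to $O(h^2)$. Hence $\Gamma_\nu P_X=z_\nu+O(h)$, and a small $h$ completes the proof. ∎

**Theorem 4.3.** There is an absolute $\varepsilon_1>0$ such that the following holds for all well-separated sites. Let the charges be independent. Suppose that each takes two values in $[-1,1]$ that differ by at least $1$, each value having probability at most $q<1$. Then, with probability at least $1-q^{N/2}$, every $u$ with $|P_X-u|\le\varepsilon_1$ on $\Omega_X$ satisfies

$$R(u)\ge c(q)\,N/L.$$

*Proof.* Put $\varepsilon_1=1/(8C_0)$, and let $\bar z_\nu$ be the midpoint of the two values of $z_\nu$. By Lemma 4.2, $|\Gamma_\nu u-z_\nu|\le1/4$. The signs of the $N$ numbers $\Gamma_\nu u-\bar z_\nu$ therefore determine all the charges.

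These numbers are affine functions of the restriction of $u$ to $h\mathbb Z^3\cap\Omega$. This restriction is a tensor of mode size $m\le L/h+1$ and rank at most $R(u)$. Apply Lemma 4.1 with $\vartheta=q^{-1/2}$. At most $q^{-N/2}$ charge vectors admit an approximant of rank at most $\sigma N/m$, and each has probability at most $q^N$. ∎

### 4.3. Dependence on the accuracy

Call a set of $n+1$ points in the closed unit disc *admissible* if $\prod_{\zeta'\ne\zeta}|\zeta-\zeta'|\ge(4e)^{-n}$ for each of its points $\zeta$. We need two examples.

- Any rotation of the $(n+1)$-st roots of unity is admissible, since the product equals $n+1$.
- For $|\omega|=1$, the set $\{\omega\sqrt{\alpha/n}:\alpha=0,\dots,n\}$ is admissible. Here the product is at least $\alpha!\,(n-\alpha)!/(2n)^n\ge n!/(4n)^n$.

**Lemma 4.4.** There is an absolute constant $A$ with the following property. For every admissible set there are linear combinations $\lambda_\zeta$ of the values at $0,1/n,\dots,1$, with absolute coefficient sums at most $A^n$, such that $\lambda_\zeta(e^{n\zeta't})=\delta_{\zeta\zeta'}$ for all $\zeta,\zeta'$ in the set.

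*Proof.* At $t=j/n$, the function $e^{n\zeta't}$ equals $(e^{\zeta'})^j$. So we can use the coefficients of the Lagrange polynomial that is $1$ at $e^\zeta$ and $0$ at the other points $e^{\zeta'}$. On the unit disc $\operatorname{Re}e^\zeta\ge1/6$, and hence $|e^\zeta-e^{\zeta'}|\ge|\zeta-\zeta'|/6$. The coefficient sum is at most $(1+e)^n6^n(4e)^n$. ∎

**Theorem 4.5.** There are absolute constants $c,C,p_0$ such that the following hold for $L\ge9$ and $p\ge p_0$.

(a) Let $k$ be any real Borel kernel with $|k|\le1/\varepsilon$ and $k(x)=1/\|x\|$ for $\|x\|_\infty>1$. There is a normalized system with $N\le CL^3p^3$ such that every $u$ with $|P_X^k-u|\le\varepsilon$ on $\Omega$ satisfies

$$R(u)\ge cL^2p^2,\qquad r(u)\ge\sqrt c\,Lp.$$

(b) There is a normalized system with $N\le CL^3p^2$ such that every $u$ with $|P_X-u|\le\varepsilon$ on $\Omega_X$ satisfies $R(u)\ge cL^2p^{4/3}$.

In both cases $\sum_\nu|z_\nu|\le(L/9)^3$.

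*Proof.* In case (b), put $k=1/\|x\|$. In both cases let $s=1/\|x\|-k$. We use an integer $n\le c_1p$, where $c_1\le1/4$ is a small absolute constant fixed in Step 3.

For $\zeta$ in the closed unit polydisc of $\mathbb C^3$, let $e_\zeta(x)=\exp(n\zeta\cdot x)$. Fix $\varphi\in C_c^\infty((-4,5)^3)$ with $\varphi=1$ on $[-2,3]^3$. For smooth compactly supported $f$,

$$k*\Big(-\frac{\Delta f}{4\pi}\Big)=f+\frac{s*\Delta f}{4\pi}.$$

For $f=\varphi e_\zeta$, this function vanishes outside $[-5,6]^3$. On $[0,1]^3$ it equals $G(\zeta)e_\zeta$, where

$$G(\zeta)=1+\frac{n^2\,\zeta\cdot\zeta}{4\pi}\int s(y)e^{-n\zeta\cdot y}dy. \tag{4.1}$$

*Step 1: frequencies and functionals.* We construct

- an integer $m$ and a set $E\subset\{1,\dots,m\}^3$ with $|E|\ge m^3/9$;
- points $\zeta(\mathbf i)$ of the polydisc, for $\mathbf i\in E$, with $|G(\zeta(\mathbf i))|\ge\varepsilon^{1/4}$;
- combinations $\mu_i^{(\ell)}$ of point values in $[0,1]$, with absolute coefficient sums at most $(2A)^n$,

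such that

$$\big(\mu_{i_1}^{(1)}\otimes\mu_{i_2}^{(2)}\otimes\mu_{i_3}^{(3)}\big)e_{\zeta(\mathbf j)}=\delta_{\mathbf i\mathbf j}\qquad(\mathbf i,\mathbf j\in E). \tag{4.2}$$

*Case (a).* Take $n=\lfloor c_1p\rfloor$ and $m=n+1$. Since $\|s\|_{L^1}\le C/\varepsilon$, we have $\log|G|\le2p$ on the torus $|\zeta_1|=|\zeta_2|=|\zeta_3|=1$. The function $G$ is entire and $G(0)=1$. By subharmonicity in each variable, $\log|G|$ has nonnegative mean on the torus.

Let $\theta$ be the fraction of the torus on which $\log|G|\ge-p/4$. Then $0\le2p\theta-(1-\theta)p/4$, so $\theta\ge1/9$. By averaging, some product of three rotated sets of $m$-th roots of unity has at least $m^3/9$ points in this part of the torus. These points define $E$ and $\zeta(\mathbf i)$. Lemma 4.4 supplies the functionals.

*Case (b).* Here $G=1$. We require in addition that $\zeta\cdot\zeta=0$, so that $e_\zeta$ is harmonic. Take the largest integer $q$ with $n=8q^3\le c_1p$, and let $m=q^2$. We index each mode by $(\mathbb Z/q\mathbb Z)^2$ and let $E$ consist of all triples.

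For an integer whose three lowest digits in base $2q$ are $d_1,d_2,d_3$, define

$$\pi_1=(d_1,d_2),\qquad\pi_2=(d_2,d_3),\qquad\pi_3=(d_3,d_1)\pmod q.$$

Let $\alpha$ and $\beta$ be three-digit numbers with all digits $\alpha_j,\beta_j<q$. Their addition has no carries, and $\alpha+\beta<n$. The triple $\mathbf i=(\pi_1(\alpha),\pi_2(\beta),\pi_3(\alpha+\beta))$ lists

$$\alpha_1,\ \alpha_2,\ \beta_2,\ \beta_3,\ \alpha_3+\beta_3,\ \alpha_1+\beta_1\pmod q.$$

So every $\mathbf i$ arises from exactly one such pair. For that pair, put

$$\zeta(\mathbf i)=\big(\mathrm i\sqrt{\alpha/n},\ \mathrm i\sqrt{\beta/n},\ \sqrt{(\alpha+\beta)/n}\big).$$

In mode $\ell$, apply Lemma 4.4 to the points $\omega\sqrt{j/n}$, $0\le j\le n$, with $\omega=\mathrm i$ for $\ell=1,2$ and $\omega=1$ for $\ell=3$. Let $\mu_i^{(\ell)}$ be the sum of the resulting functionals over all $j$ with $\pi_\ell(j)=i$. Then (4.2) holds.

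*Step 2: a sign pattern.* Let $b=\lfloor L/9\rfloor$. For $\mathbf c\in\{0,\dots,b-1\}^3$, put $y_{\mathbf c}=9\mathbf c+(4,4,4)$. The cells $y_{\mathbf c}+(-4,5)^3$ are disjoint and lie in $\Omega$.

Translate the univariate functionals by $9j+4$ for $0\le j<b$, and form all tensor products. This defines a linear map $\Phi$ from functions to complex tensors of mode size $bm$, with entries indexed by $(\mathbf c,\mathbf i)$. The map uses only values in the cubes $y_{\mathbf c}+[0,1]^3$. It does not increase the canonical rank, and it amplifies maximum errors by a factor of at most $(2A)^{3n}$.

Apply Lemma 4.1 with $\vartheta=3/2$ to the real parts of the $b^3|E|$ entries with $\mathbf i\in E$. We obtain signs $Z_{\mathbf c,\mathbf i}$ that no tensor of complex rank at most $\sigma b^2m^2/9$ attains.

*Step 3: a charge density.* Put

$$f(x)=\sqrt\varepsilon\sum_{\mathbf c}\sum_{\mathbf i\in E}\frac{Z_{\mathbf c,\mathbf i}}{G(\zeta(\mathbf i))}\,(\varphi e_{\zeta(\mathbf i)})(x-y_{\mathbf c}),\qquad g=-\frac{\Delta f}{4\pi}.$$

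By (4.1) and (4.2), the entry $(\mathbf c,\mathbf i)$ of $\Phi(k*g)$ equals $\sqrt\varepsilon\,Z_{\mathbf c,\mathbf i}$ for $\mathbf i\in E$. The integral of $|g|$ over a cell is at most $C\varepsilon^{1/4}m^3n^2e^{15n}$. Choose $c_1$ small and $p_0$ large, so that this integral is at most $1/8$ and

$$2\varepsilon(2A)^{3n}<\sqrt\varepsilon. \tag{4.3}$$

In case (b), harmonicity makes $g$ vanish on each cube $y_{\mathbf c}+(-2,3)^3$.

*Step 4: point charges.* Let $g'$ be the real or the imaginary part of $g$. The function $\Psi(y)=\Phi(k(\cdot-y))$ takes values in a real space of dimension $D=2(bm)^3$, and it is bounded on the support of $g$.

In finite dimensions, the mean of a probability measure lies in the convex hull of any set that carries it. The integral of $\Psi g'$ over a cell is therefore a finite convex combination of vectors $\pm\Psi(y)/8$, with $y$ in that cell and in the support of $g$.

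Consider all representations of $\int\Psi g'$ as a sum of one such combination per cell, and choose one with the fewest nonzero weights. The weights are nonnegative and satisfy $D+b^3$ linear equations. By Carathéodory's argument, at most $D+b^3$ of them are nonzero.

We obtain two systems $X'$ and $X''$, each with at most $3b^3m^3$ particles, such that

$$\Phi\big(P^k_{X'}+\mathrm iP^k_{X''}\big)=\Phi(k*g).$$

Each has absolute charge at most $1/8$ per cell and is therefore normalized. In case (b), all points used by $\Phi$ lie in the exteriors of both systems.

*Step 5: conclusion.* Suppose that both systems have approximants $u'$ and $u''$ of canonical rank at most $R$. By (4.3), the tensor $\Phi(u'+\mathrm iu'')$ attains the signs $Z$. Its rank is at most $2R$, so $2R>\sigma b^2m^2/9$. One of the two systems therefore has the stated property, since $m\ge cp$ in case (a) and $m\ge cp^{2/3}$ in case (b). The Tucker bound in (a) follows from (2.1). ∎

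By (3.2), part (a) has the optimal order in both $L$ and $p$.

## 5. Applications to multi-particle modeling

### 5.1. The Tucker stage of the ChebTuck format

Consider the disordered systems of Remark 3.6, with $L\ge p^2$ and $p\to\infty$. With the splitting of Theorem 3.2, polynomial degree $m=(1+o(1))Lp/2$ suffices. By Theorem 3.5, with high probability every approximation of the same accuracy has

$$r\ge\Big(\frac2\pi-o(1)\Big)m.$$

Once the splitting and the degree are chosen in this way, the Tucker stage can reduce each mode by a factor of at most $\pi/2+o(1)$. For functions with isolated near-singularities the gain can be much larger [6].

### 5.2. Lattice-type compounds with vacancies

Fill $[2,L-2]^3$ with a cubic lattice of fixed spacing at least $3$. Place a unit charge at each of its $N$ sites, and remove each charge independently with a fixed probability in $(0,1)$. Fix a sufficiently small tolerance.

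By Theorem 4.3, (2.1) and (3.2), with probability at least $1-e^{-cN}$ the optimal ranks satisfy

$$R\asymp N^{2/3},\qquad r\asymp N^{1/3}.$$

This holds for both replicated and free short-range parts. The small ranks of perfect lattices [13] thus do not survive any fixed fraction of random vacancies.

### 5.3. The logarithmic rank estimate

For a fixed box and cutoff and charges $|z_\nu|\le1$, we have $W_X\le N$. Theorem 3.2 then gives $r\le CL\log(N/\varepsilon)$. This confirms growth at most logarithmic in $N$ when the box is fixed, in agreement with the experiments in [4]. The dependence on $\varepsilon$ in (1.1), however, is too optimistic.

**Corollary 5.1.** Let $p$ be large and $1\le\delta\le p$. Let $k_l$ be a Borel kernel with $|k_l|\le\varepsilon^{-1/2}$ and

$$\big|k_l(x)-1/\|x\|\big|\le\varepsilon\qquad(\delta<\|x\|_\infty\le9\delta).$$

In a box of side $9\delta$ there is a system with $N\le Cp^3$ and $\sum|z_\nu|\le1$ such that every approximation of $P_X^{k_l}$ with maximum error $\varepsilon$ has Tucker rank at least $cp$.

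*Proof.* Put $k(x)=\delta k_l(\delta x)$ for $\|x\|_\infty\le1$ and $k(x)=1/\|x\|$ otherwise. Apply Theorem 4.5(a) with $L=9$ and tolerance $2\delta\varepsilon$, and dilate the resulting system by $\delta$. If $u$ approximates its $k_l$-potential within $\varepsilon$, then $\delta u(\delta x)$ approximates the $k$-potential of the undilated system within $2\delta\varepsilon$. ∎

When the short-range part consists of Gaussians of bounded width, as in [2], one can take $\delta=O(\sqrt p)$. The right side of (1.1) is then $O(\sqrt p\,\log^{3/2}p)$, while the rank is at least $cp$. So (1.1) cannot hold in the maximum norm with a constant independent of $\varepsilon$ and of the grid size. The singular value estimate derived from it in [4] has a grid-dependent constant, and we make no claim about it on a fixed grid.

## 6. Conclusions

For $L\ge p^2$ and $p\to\infty$, the optimal RS Tucker rank of a randomly signed Poisson gas is asymptotically $Lp/\pi$. Neither adapted factors nor local many-body corrections lower the constant. For replicated splittings with long-range kernel bounded by $1/\varepsilon$, the optimal worst-case canonical rank has order $L^2p^2$.

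The lower bounds concern the potential as a function on the box or its exterior. They do not apply to methods that only need values at the particles. Nor do they apply to piecewise representations such as the fast multipole method [8]. The Tucker bound does cover any method that combines a local correction with one tensor-product mesh for the free-space potential, as in splittings of Ewald type [7].

Three questions remain open.

1. For free short-range parts, we have only placed the worst-case canonical rank between $cL^2p^{4/3}$ and $CL^2p^2$.
2. We have not determined the constant in the Tucker law for $L<p^2$.
3. Theorem 3.5(a) uses independent particles. An extension to interacting Gibbs ensembles needs a further argument.
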